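\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Global Convergence for Variational Automatic Relevance Determination in Transmission Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the global convergence theorem of Kaganovsky et al.\ for their parallel alternating minimization algorithm with automatic relevance determination. The proof rests on one inequality: an iteration lowers the objective by at least as much as any \emph{single pixel} can lower its own surrogate. No divergence estimates or general convergence theorems are used. The statement needs one correction. Variances can tend to zero, and the claim that every limit point satisfies the Karush--Kuhn--Tucker (KKT) conditions is then false. We prove that claim for every limit point at which the objective is finite. At any other limit point, the same argument shows that some pixels are pruned to zero and the KKT conditions hold at all the rest.
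\end{abstract}

\section{Introduction}

In transmission tomography an attenuation image is estimated from the numbers of photons that pass through an object. Automatic relevance determination (ARD) regularizes this problem with a Gaussian prior whose variances are learned from the data. Kaganovsky, Han, Degirmenci, Politte, Brady, O'Sullivan, and Carin \cite{K} developed a variational form of ARD for Poisson counts, and an alternating minimization (AM) algorithm, PAR-VARD, that updates all pixels in parallel.

Their main result is the Global Convergence Theorem in \cite[Sec.~4.3]{K}. It asserts that (a) the iterates are bounded, (b) the objective does not increase, (c) it decreases strictly away from KKT points, (d) the iteration map is closed, and (e) all limit points are KKT points and the objective converges to its value at a KKT point.

In this paper we derive the theorem from a single elementary inequality. Parts (a)--(d) are proved as stated. Part (e) is proved as stated for every limit point in the domain of the objective. For limit points outside the domain it is false, and we prove a replacement.

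\subsection{Model}
The image $x\in\R_+^p$ is observed through independent counts
\[
y_i\sim\mathrm{Poisson}\big[\eta_i\exp(-(\Phi x)_i)\big],\qquad i=1,\dots,n,
\]
where $\eta_i>0$ and $\Phi=(\phi_{ij})\in\R_+^{n\times p}$. Every pixel is crossed by some ray, so $\Phi$ has no zero column. This assumption is implicit in \cite{K}, where the analysis divides by the backprojections $b_j$ defined below, and it cannot be dropped (Sec.~\ref{sec:sharp}).

\subsection{Background}
\subsubsection{The Original Proof}
The proof in \cite{K} first rewrites the updates implicitly, using three auxiliary sequences and a case distinction for the positivity constraint. An appendix then bounds the decrease of the objective from below by two I-divergences, a sum of squared logarithms, and an Itakura--Saito divergence. Closedness is obtained from a proposition of Gunawardana and Byrne \cite{GB}, and part (e) from Zangwill's theorem \cite{Z}.

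\subsubsection{General Results for Surrogate Methods}
The surrogates come from the convexity technique of De Pierro \cite{DP} and Lange and Fessler \cite{LF}, in the form used by O'Sullivan and Benac \cite{OB}. The shortest general convergence argument we know for such methods passes to the limit in the inequality ``objective at the next iterate $\le$ surrogate at any test point.'' See Razaviyayn, Hong, and Luo \cite[Theorem~1]{RHL}, and also Jacobson and Fessler \cite{JF}. This is the closest earlier argument to ours, and we borrow its idea. Our change is to apply it to the \emph{increment} of the objective and to \emph{one pixel} at a time, so that the objective need not be defined at the limit.

\subsubsection{Difficulties at the Boundary}
Zangwill's theorem requires a descent function that is continuous at the limit points, and \cite{RHL} requires a closed feasible set on which the surrogate is continuous. Neither requirement is met here, because sublevel sets can reach the boundary where variances vanish. This behavior is familiar in Gaussian ARD \cite{YA,OEPW}, and boundary limit points of EM-type algorithms are studied in \cite{CH}. We know of no earlier treatment of it for PAR-VARD.

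\subsection{Contributions}
\begin{enumerate}
\item We prove the convergence theorem using only the Jensen and Cauchy--Schwarz inequalities and the first-order condition for minimizing a convex function. The auxiliary sequences, the divergence bound, and both external theorems are eliminated.
\item We show that the original part (e) fails at the boundary. Our limit argument handles interior and boundary points together and gives the corrected statement.
\end{enumerate}

\subsection{Outline of the Paper}
Secs.~\ref{sec:vard} and \ref{sec:alg} recall the objective and the algorithm. The theorem and its entire proof are in Sec.~\ref{sec:conv}. Sec.~\ref{sec:sharp} compares our statement with the original one, Sec.~\ref{sec:gen} treats other priors, and Sec.~\ref{sec:conc} concludes.

\section{Variational ARD}\label{sec:vard}
Under the prior, the entries of $\Psi x$ are independent centered Gaussians with variances $\gamma_k$, where $\Psi=(\psi_{kj})\in\R^{p\times p}$ is nonsingular. Some term in the expansion of $\det\Psi$ is nonzero. After renumbering the rows of $\Psi$ and the entries of $\gamma$, we may therefore assume that
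\[
\psi_{jj}\ne0\qquad\text{for all }j .
\]
The posterior is approximated by independent Gaussians with means $m_j$ and variances $v_j$. The unknown is $z=(m,v,\gamma)$, with domain
\[
\Omega=\{z:\ m_j\ge0,\ v_j>0,\ \gamma_j>0\ \text{ for all } j\}.
\]
Define
\begin{gather*}
\mu_i(m,v)=\eta_i\exp\Big(-(\Phi m)_i+\tfrac12\sum_j\phi_{ij}^2v_j\Big),\qquad
L(m,v)=y^T\Phi m+\sum_i\mu_i(m,v),\\
Q_k(m,v)=(\Psi m)_k^2+\sum_j\psi_{kj}^2v_j .
\end{gather*}
The objective \cite[(2.12)--(2.15)]{K} is
\begin{equation}\label{F}
\F(z)=L(m,v)+\frac12\sum_{k=1}^p\Big[\frac{Q_k(m,v)}{\gamma_k}+\log\gamma_k-\log v_k\Big]
\end{equation}
on $\Omega$, and $+\infty$ elsewhere. For fixed $(m,v)$, its unique minimizer in $\gamma$ is $Q(m,v)$.

\section{Parallel AM Algorithm}\label{sec:alg}
Let $Z_1=\max_i\sum_j(\phi_{ij}+\phi_{ij}^2/2)$, $Z_2=\max_k\sum_j|\psi_{kj}|$, and $E(u)=(e^{Z_1u}-1)/Z_1$. At the current point $z$, put
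\begin{align*}
b^y_j&=\sum_i\phi_{ij}y_i, & b_j&=\sum_i\phi_{ij}\mu_i, & \tilde b_j&=\frac12\sum_i\phi_{ij}^2\mu_i,\\
f_j&=\sum_k\frac{\psi_{kj}(\Psi m)_k}{\gamma_k}, & g_j&=\frac{Z_2}{2}\sum_k\frac{|\psi_{kj}|}{\gamma_k}, & \xi_j&=\sum_k\frac{\psi_{kj}^2}{\gamma_k},
\end{align*}
where $k$ runs over the indices with $\psi_{kj}\neq0$. For a trial mean and variance $(x,w)$ in $H=[0,\infty)\times(0,\infty)$, the surrogate of pixel $j$ is
\begin{equation}\label{S}
\begin{aligned}
S_j(x,w;z)={}&(b^y_j+f_j)(x-m_j)+b_jE(m_j-x)+g_j(x-m_j)^2\\
&+\tilde b_jE(w-v_j)+\tfrac12\xi_j(w-v_j)-\tfrac12\log(w/v_j).
\end{aligned}
\end{equation}
This is the sum of the mean and variance surrogates of \cite[Sec.~3]{K}, shifted by a constant so that $S_j(m_j,v_j;z)=0$. Since $g_j,\xi_j>0$, it is strictly convex on $H$ and tends to $+\infty$ as $x\to\infty$, $w\to\infty$, or $w\to0$. It thus has a unique minimizer. One iteration $z\mapsto z^+$ of PAR-VARD is\footnote{We follow the equations of \cite{K}, on which its analysis is based. Its pseudocode differs from them by two misprints: the factor $1/2$ in $\tilde b_j$ is missing, and the $\gamma$ update has the index $t$ in place of the $t+1$ of \cite[(2.16)]{K}.}
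\begin{equation}\label{alg}
(m_j^+,v_j^+)=\operatorname*{arg\,min}_{(x,w)\in H}S_j(x,w;z)\quad(j=1,\dots,p),\qquad \gamma^+=Q(m^+,v^+).
\end{equation}
It maps $\Omega$ into itself. Note that $S_j$ is defined and jointly continuous on $H\times\Omega_j$, where
\[
\Omega_j=\{z\in\R_+^{3p}:\ v_j>0,\text{ and }\gamma_k>0\text{ whenever }\psi_{kj}\ne0\}\supseteq\Omega .
\]

\section{Optimality Conditions and Convergence Analysis}\label{sec:conv}
\subsection{Necessary Optimality Conditions}
Differentiating \eqref{F} gives the KKT conditions\footnote{Condition \eqref{K2} is $\partial\F/\partial v_j=0$. In \cite{K} this equation is printed with a sign and a factor of two misplaced.}
\begin{align}
&b^y_j+f_j-b_j\ge0,\quad\text{with equality if }m_j>0,\label{K1}\\
&2\tilde b_j+\xi_j=1/v_j,\label{K2}\\
&\gamma=Q(m,v).\label{K3}
\end{align}
We call pixel $j$ \emph{stationary} at $z$ if $z\in\Omega_j$ and \eqref{K1}--\eqref{K2} hold for this $j$.

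\begin{proposition}\label{prop:kkt}
Pixel $j$ is stationary at $z\in\Omega_j$ if and only if $S_j(\cdot\,;z)\ge0$ on $H$.
\end{proposition}
\begin{proof}
At $(m_j,v_j)$ the convex function $S_j(\cdot\,;z)$ has value $0$ and gradient
$\big(b^y_j+f_j-b_j,\ \tilde b_j+\xi_j/2-1/(2v_j)\big)$. So \eqref{K1}--\eqref{K2} say exactly that this point minimizes it over $H$.
\end{proof}

\subsection{Definitions}
\begin{definition}
The solution set $\Gamma$ of \cite{K} consists of the points $z\in\Omega$ that satisfy \eqref{K3} and at which every pixel is stationary. Pixel $j$ is \emph{pruned} if $m_j=v_j=\gamma_j=0$. The extended solution set $\Gamma_0$ consists of the points $z\in\R_+^{3p}$ that satisfy \eqref{K3} and at which every pixel is stationary or pruned.
\end{definition}
\noindent\emph{Remark.} Clearly $\Gamma_0\cap\Omega=\Gamma$. If pixel $k$ is pruned at $z\in\Gamma_0$, then $Q_k=0$, so $\psi_{kj}=0$ for every unpruned $j$. Hence the unpruned part of $z$ is an ordinary KKT point of the smaller problem obtained by deleting the pruned columns of $\Phi$ and the pruned rows and columns of $\Psi$.

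\subsection{Convergence Analysis}
\begin{lemma}[One-pixel inequality]\label{lem}
For all $z\in\Omega$, all $j$, and all $(x,w)\in H$,
\begin{equation}\label{key}
\F(z^+)-\F(z)\le S_j(x,w;z).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta=m^+-m$ and $\epsilon=v^+-v$. Apply Jensen's inequality to $u\mapsto e^{Z_1u}-1$, with weight $\phi_{il}/Z_1$ at $-\delta_l$, weight $\phi_{il}^2/(2Z_1)$ at $\epsilon_l$, and the remaining weight at $0$. This gives
\[
\frac{\mu_i(m^+,v^+)}{\mu_i(m,v)}-1\le\sum_l\big[\phi_{il}E(-\delta_l)+\tfrac12\phi_{il}^2E(\epsilon_l)\big].
\]
By Cauchy--Schwarz, $(\Psi\delta)_k^2\le Z_2\sum_l|\psi_{kl}|\delta_l^2$, and so
\[
Q_k(m^+,v^+)-Q_k(m,v)\le\sum_l\big[2(\Psi m)_k\psi_{kl}\delta_l+Z_2|\psi_{kl}|\delta_l^2+\psi_{kl}^2\epsilon_l\big].
\]
Using the optimality of $\gamma^+$ and then inserting these two bounds in \eqref{F}, we get
\[
\F(z^+)-\F(z)\le\F(m^+,v^+,\gamma)-\F(z)\le\sum_lS_l(m_l^+,v_l^+;z)=\sum_l\min_HS_l(\cdot\,;z).
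\]
The $j$th minimum is at most $S_j(x,w;z)$, and every other one is at most $S_l(m_l,v_l;z)=0$.
\end{proof}

\begin{theorem}[Global Convergence]\label{thm}
Let $z^{(t)}$ be generated by \eqref{alg} from any $z^{(1)}$ with $\F(z^{(1)})$ finite, and write $\F^{(t)}=\F(z^{(t)})$.
\begin{itemize}
\item[(a)] The sequence $z^{(t)}$ lies in a compact subset of $\R^{3p}$.
\item[(b)] $\F^{(t+1)}\le\F^{(t)}$ for all $t$.
\item[(c)] $\F^{(t+1)}<\F^{(t)}$ whenever $z^{(t)}\notin\Gamma$.
\item[(d)] The iteration map is closed: if $z_l\to z$ in $\Omega$ and $z_l^+\to z'$ in $\R^{3p}$, then $z'=z^+$.
\item[(e)] Every limit point $z^*$ belongs to $\Gamma_0$. If $\F(z^*)$ is finite, then $z^*\in\Gamma$ and $\F^{(t)}\to\F(z^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
(b) Take $(x,w)=(m_j,v_j)$ in \eqref{key}.

(c) If some pixel $j$ is not stationary, then $S_j$ takes a negative value by Proposition~\ref{prop:kkt}, and \eqref{key} applies. If all pixels are stationary, then $(m^+,v^+)=(m,v)$ and \eqref{K3} must fail. The update of $\gamma$ then lowers $\F$ strictly.

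(a) Let $z=z^{(t)}$ with $t\ge2$, and let $C$ denote constants independent of $t$. Since $\gamma=Q(m,v)$,
\begin{equation}\label{red}
\F^{(1)}\ge\F^{(t)}=L(m,v)+\frac p2+\frac12\sum_j\log\frac{\gamma_j}{v_j},
\qquad L\ge0,\qquad\frac{\gamma_j}{v_j}\ge\psi_{jj}^2>0 .
\end{equation}
Each term is bounded below, and therefore each is also bounded above:
\begin{equation}\label{bds}
\mu_i\le L\le C,\qquad\gamma_j\le Cv_j .
\end{equation}
Taking logarithms in $\mu_i\le C$ for a ray with $\phi_{ij}>0$ gives $v_j\le C(1+\|m\|)$. Hence
\[
\|m\|^2\le C\|\Psi m\|^2\le C\sum_j\gamma_j\le C\sum_jv_j\le C(1+\|m\|).
\]
This bounds $m$, and with it $v$ and $\gamma$.

(d) Write $z_l^+=(m^l,v^l,\gamma^l)$. For each $(x,w)\in H$ we have $S_j(m_j^l,v_j^l;z_l)\le S_j(x,w;z_l)$. The right side converges, while the left side would tend to $+\infty$ if $v_j^l\to0$. So $v_j'>0$, and in the limit $S_j(m_j',v_j';z)\le S_j(x,w;z)$. Thus $(m',v')=(m^+,v^+)$, and $\gamma'=\gamma^+$ by continuity of $Q$.

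(e) By (b) and \eqref{red}, $\F^{(t)}$ converges. Let $z^{(t)}\to z^*$ along a subsequence. Then $\gamma^*=Q(m^*,v^*)$, which is \eqref{K3}. If $v_j^*>0$, then $z^*\in\Omega_j$, because $\gamma_k^*\ge\psi_{kj}^2v_j^*$. We can therefore pass to the limit in \eqref{key}:
\[
0=\lim\big(\F^{(t+1)}-\F^{(t)}\big)\le S_j(x,w;z^*)\qquad\text{for all }(x,w)\in H .
\]
So pixel $j$ is stationary by Proposition~\ref{prop:kkt}. If $\F(z^*)$ is finite, this applies to every pixel, so $z^*\in\Gamma$, and $\F^{(t)}\to\F(z^*)$ by continuity of $\F$ on $\Omega$.

It remains to consider $P=\{j:v_j^*=0\}$. For $k\in P$, \eqref{bds} gives $Q_k(m^*,v^*)=\gamma_k^*=0$. Thus row $k$ of $\Psi$ is supported in $P$ and is orthogonal to $m^*$. These $|P|$ rows are linearly independent, so $m^*$ vanishes on $P$. All pixels in $P$ are therefore pruned.
\end{proof}

\section{Connections to the Original Statement}\label{sec:sharp}
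Nothing in this section is needed for Theorem~\ref{thm}. We first show that pruned pixels must be allowed.

\begin{proposition}\label{prop:counter}
If $y_i\ge\eta_i$ for all $i$, then $\Gamma$ is empty and $z^{(t)}\to0$ from every starting point in $\Omega$.
\end{proposition}
\begin{proof}
Suppose that $z\in\Gamma$. Put $a_i=(\Phi m)_i$, $c_i=\sum_j\phi_{ij}^2v_j$, and $D=\sum_k(\Psi m)_k^2/\gamma_k$. Multiplying \eqref{K1} by $m_j$ and summing gives $\sum_i(\mu_i-y_i)a_i=D$. By \eqref{K3}, $\sum_j\xi_jv_j=p-D$, so multiplying \eqref{K2} by $v_j$ and summing gives $\sum_i\mu_ic_i=D$. Hence
\[
\sum_i\big[y_ia_i+\mu_i(c_i-a_i)\big]=0 .
\]
Zero rows of $\Phi$ contribute nothing, and every other row has $c_i>0$. For such a row, the summand is positive if $a_i\le c_i$. If $a_i>c_i$, then $\mu_i<\eta_i\le y_i$, and the summand is at least $\mu_ic_i>0$. This contradiction shows that $\Gamma$ is empty.

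The same reasoning applies after deleting any proper subset of pruned pixels, so $\Gamma_0=\{0\}$. Parts (a) and (e) of Theorem~\ref{thm} now give $z^{(t)}\to0$.
\end{proof}

The smallest example is $n=p=1$ and $\Phi=\Psi=y=\eta=1$, an empty scanner that returns its mean count. The gap in \cite{K} is the inference that a bounded sublevel set of $\F$ is compact. Such a set need not be closed, since $\F(0,s\mathbf 1,s\mathbf 1)$ stays bounded as $s\downarrow0$.

For some priors, pruning can be ruled out. Call $\Psi$ \emph{irreducible} if the graph with an edge $k\to j$ whenever $\psi_{kj}\neq0$ is strongly connected. The four-neighbor prior of \cite[Fig.~2]{K} is an example.

\begin{corollary}
Let $\Psi$ be irreducible, and suppose that $\F^{(t)}<\sum_i\eta_i+p/2+\sum_j\log|\psi_{jj}|$ for some $t$. Then all limit points lie in $\Gamma$, and the original part (e) holds without change.
\end{corollary}
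\begin{proof}
At a point of $\Gamma_0$, if $k$ is pruned and $\psi_{kj}\ne0$, then $j$ is pruned. So $\Gamma_0=\Gamma\cup\{0\}$. By \eqref{red} and monotonicity, every limit point has $L(m^*,v^*)<\sum_i\eta_i=L(0,0)$, which excludes $0$.
\end{proof}

The assertion about objective values also extends to the boundary. Let
$\overline\F(z^*)=\liminf_{z\to z^*,\,z\in\Omega}\F(z)$ be the lower semicontinuous extension of $\F$ from $\Omega$.

\begin{proposition}\label{prop:value}
$\F^{(t)}\to\overline\F(z^*)$ for every limit point $z^*$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Thus the whole of the original part (e) holds in every case once $\Gamma$ and $\F$ are replaced by $\Gamma_0$ and $\overline\F$. Neither replacement changes anything inside $\Omega$.

\medskip
\noindent\emph{Remark.} Part (a) can fail if $\Phi$ has a zero column. Take $\Phi=(0\ \ 1)$ and
$\Psi=\left(\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right)$. For $t\ge2$, the update gives $v_1^+=\gamma_1\ge v_1+v_2$. If the iterates were bounded, we would also have
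\[
1/v_2^+=2\tilde b_2e^{Z_1(v_2^+-v_2)}+1/\gamma_1+1/\gamma_2\le C+1/v_2 .
\]
Then $\sum_tv_2^{(t)}=\infty$ and $v_1^{(t)}\to\infty$, a contradiction.

\section{Generalization to Improper and Overcomplete Priors}\label{sec:gen}
In \cite[Sec.~6]{K} the algorithm is also applied to singular difference matrices, and to stacks $\Psi=[\Psi^1;\dots;\Psi^s]$ of $p\times p$ blocks that share one vector $\gamma\in\R^p$. Here $Q_k,f_j,g_j,\xi_j$ are summed over the blocks, $Z_2$ is a maximum over all rows, and $\F$ is still given by \eqref{F}. Assume that $\Psi^1$ has no zero diagonal entry, and that no nonzero $m\in\R_+^p$ satisfies both $\Psi m=0$ and $y^T\Phi m=0$. The latter holds, for example, if each pixel is crossed by a ray with a positive count.

Theorem~\ref{thm} then remains true, with ``pruned'' meaning $v_j=\gamma_j=0$. Indeed, apart from providing a nonzero diagonal, nonsingularity was used only twice. One use was to show that $m^*$ vanishes on $P$, which we no longer claim. The other was the bound $\|m\|\le C\|\Psi m\|$ in (a). By homogeneity and compactness we now have $\|m\|\le C(\|\Psi m\|+y^T\Phi m)$ on $\R_+^p$, and $y^T\Phi m\le L\le C$ along the iterates. So $\|m\|^2\le C(1+\|\Psi m\|^2)\le C(1+\|m\|)$, as before.

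\section{Conclusions}\label{sec:conc}
The one-pixel inequality \eqref{key} gives monotonicity at the current point, strict descent at a better point, and the KKT conditions in the limit. Because it involves only the variances that the given pixel depends on, it remains usable when other variances vanish. This is why one short argument both proves the theorem of \cite{K} inside the domain and corrects it on the boundary. Like the original theorem, our result concerns limit points and first-order conditions. It does not assert that the whole sequence converges, or that the set of pruned pixels is optimal.

\appendix
\section{Proof of Proposition~\ref{prop:value}}\label{app}
Let $\F^\infty=\lim\F^{(t)}$. By definition $\overline\F(z^*)\le\F^\infty$, so we prove the reverse inequality. Let $P$ be the set of pruned pixels at $z^*$, and write
\[
\min_\gamma\F(m,v,\gamma)=G(m,v)+R(m,v),\qquad R(m,v)=\frac12\sum_{k\in P}\log\frac{Q_k(m,v)}{v_k}.
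\]
The remainder $G=L+\frac p2+\frac12\sum_{k\notin P}\log(Q_k/v_k)$ is continuous at $(m^*,v^*)$. It therefore suffices to show that
\begin{equation}\label{goal}
R(m,v)\ge\F^\infty-G(m^*,v^*)\qquad\text{whenever all }v_j>0 .
\end{equation}

For $t\ge2$ the matrix $A^{(t)}_{kj}=\psi_{kj}^2v_j^{(t)}/\gamma_k^{(t)}$ is nonnegative, with row sums at most $1$. Choose a subsequence along which $z^{(t)}\to z^*$ and $A^{(t)}\to A$. For $j\in P$ and $\lambda>0$, use \eqref{key} with $(x,w)=(m_j^{(t)},\lambda v_j^{(t)})$. Since $v_j^{(t)}\to0$, in the limit we get
\[
0\le(\lambda-1)\sum_kA_{kj}-\log\lambda .
\]
The right side vanishes at $\lambda=1$, so its derivative there is zero, and $\sum_kA_{kj}=1$. Also $A_{kj}=0$ for $j\in P$ and $k\notin P$, since $\gamma_k^*>0$. The $P\times P$ block of $A$ thus has column sums $1$ and row sums at most $1$, so it is doubly stochastic.

Fix $0<\theta<1$. Far enough along the subsequence, $A^{(t)}\ge\theta A$ entrywise. With $u_j=v_j/v_j^{(t)}$, concavity of the logarithm gives
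\[
\sum_{k\in P}\log\frac{Q_k(m,v)}{\gamma_k^{(t)}}
\ge\sum_{k\in P}\log\Big(\theta\sum_{j\in P}A_{kj}u_j\Big)
\ge|P|\log\theta+\sum_{j\in P}\log u_j .
\]
(The last step is the usual capacity bound for a doubly stochastic matrix; see, e.g., \cite{G}.) Equivalently, $R(m,v)\ge R(m^{(t)},v^{(t)})+\frac12|P|\log\theta$. Along the subsequence, $R(m^{(t)},v^{(t)})\to\F^\infty-G(m^*,v^*)$. Letting $\theta\uparrow1$ proves \eqref{goal}. \qed

\end{document}
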